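\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\title{On the Hardness of Covering a Tree\\ with Few Robots or Frequent Rendezvous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ robots that start at a common vertex of a known tree with unit-length edges. Together they must visit every vertex, and they must all meet at least once in every $p$ steps. Aldana-Galv\'an et al.\ showed that minimizing either the cover time or the cover length is NP-hard when both $k$ and $p$ are part of the input. We determine what remains of this hardness when one of the two parameters is fixed and the other stays in the input. Our main result is that there is an absolute constant $\varepsilon>0$ such that, for every fixed $k\ge3$, it is NP-hard to approximate the minimum cover time within a factor $1+\varepsilon$, even on trees of maximum degree three. We also prove that computing the minimum cover time is NP-hard for two robots and for every fixed period $p\ge4$, while it takes quadratic time for $p\le3$. The minimum cover length, in contrast, can be computed in polynomial time as soon as $k$ or $p$ is fixed.
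\end{abstract}

\noindent\textbf{Keywords}: Tree Cover; Periodic Rendezvous; Hardness of Approximation; Vehicle Routing; Multi-Agent Systems.

\section{Introduction}

Robots that survey a terrain often have to gather at regular intervals, for instance to pool their data. Aldana-Galv\'an et al.~\cite{aldana} studied this requirement for terrains modeled by trees, and found that optimal coverage is NP-hard. Their reductions need both a large team and a long interval between meetings. In practice a team may have only two or three members, or may have to meet very often. Since many routing problems on trees become easy once the number of vehicles is fixed, one could hope for efficient algorithms in these cases. We show that this hope is justified for the total distance traveled, and almost never for the completion time.

We first fix the model, which is that of~\cite{aldana} with a common starting vertex. Let $T$ be a tree with $n$ vertices, rooted at the vertex $s$ where the $k$ robots start, and let $d$ denote distance in $T$. In one step, each robot either \emph{moves} along an edge or \emph{waits}. A \emph{covering strategy} assigns a walk to each robot so that every vertex is visited. Its \emph{time} is the number of steps, and its \emph{length} is the total number of moves. It has \emph{period} $p$ if it can be divided into \emph{rounds} of at most $p$ steps, each of which begins with all the robots at one vertex and ends with all the robots at one vertex. We call these the \emph{rendezvous vertices}. From now on, ``strategy'' means a covering strategy of period $p$ with a fixed division into rounds. The two problems are the following.

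\begin{itemize}
\item \textbf{Minimum Length Covering Problem with Rendezvous (MLCPR).} Given $T,s,k$ and $p$, minimize the length of a strategy.
\item \textbf{Minimum Time Covering Problem with Rendezvous (MTCPR).} Given $T,s,k$ and $p$, minimize the time of a strategy.
\end{itemize}

Throughout, $q:=\lfloor p/2\rfloor$. The \emph{path} of a round from $a$ to $b$ is the path of $T$ joining $a$ and $b$. If the round lasts $\tau$ steps and a robot uses $o$ edges off its path, then
\begin{equation}\label{eq:round}
d(a,b)+2o\le \text{number of moves of the robot}\le\tau\le p .
\end{equation}
The paths of all the rounds form a subtree $R$ containing $s$. If the strategy ends at $z$, then
\begin{equation}\label{eq:team}
\sum_{\text{rounds}} d(a,b)\ge 2|E(R)|-d(s,z),
\end{equation}
and a depth-first walk of $R$ from $s$ to $z$ attains this bound.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l|l}
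 & $k$ and $p$ in the input & $k$ fixed & $p$ fixed\\ \hline
MLCPR & NP-hard~\cite{aldana} & polynomial & polynomial\\ \hline
MTCPR & NP-hard~\cite{aldana} & $k=1$: trivial & $p\le3$: $O(n^2)$ time\\
 & & $k\ge2$: NP-hard & $p\ge4$: NP-hard\\
 & & $k\ge3$: no PTAS unless P${}={}$NP &
\end{tabular}
\caption{Complexity of coverage with rendezvous from a common starting vertex.}
\label{table}
\end{table}

Table~\ref{table} collects our results. Unless P${}={}$NP, they identify exactly the fixed values of $k$, and the fixed values of $p$, to which the hardness results of~\cite{aldana} extend. The main one is Theorem~\ref{thm:main}: with three or more robots, it is NP-hard to approximate the MTCPR within a factor $1+\varepsilon$, where $\varepsilon>0$ does not depend on $k$. This holds on trees of maximum degree three, such as the dual trees of triangulated polygons. The reason is that a round ties together the work done by all the robots at both of its ends. With three robots, the bound on its duration yields three inequalities, and these suffice to encode the arcs of a suitable digraph. Our lower bounds carry over to arbitrary starting positions; our algorithms assume a common start.

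Section 2 discusses earlier work. Section 3 solves the MLCPR when $k$ or $p$ is fixed. Section 4 treats the MTCPR with a fixed period and with two robots. Section 5 proves the main theorem, and Section 6 lists some open questions.

\section{Related work}

Without rendezvous, covering a tree in minimum time is NP-hard when $k$ is part of the input, whether the robots return to the root~\cite{fraigniaud} or not~\cite{aldana}. The version in which they return is nevertheless quite tractable. For fixed $k$ it has a pseudo-polynomial algorithm~\cite{xu}, which is polynomial for unit-length edges, and for arbitrary $k$ it has a polynomial-time approximation scheme (PTAS)~\cite{becker}. At the other extreme, if the robots must occupy a connected set of vertices at all times, the problem is fixed-parameter tractable in $k$, the maximum degree and the treewidth~\cite{mutzari}. Thus three robots on a tree of maximum degree three can be routed optimally in polynomial time in both settings. Theorem~\ref{thm:main} shows that periodic contact is much harder than either.

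Hollinger and Singh~\cite{hollinger} studied periodic connectivity and gave inapproximability results for connectivity-constrained planning in general environments. For the two problems above, we know of no earlier lower bound with $k$ or $p$ fixed.

Some ingredients of our proofs come from elsewhere. Section 3 reduces the MLCPR to a form of distance-constrained routing on a tree~\cite{nagarajan}, and then applies a standard dynamic program over tour lengths, of the kind described in~\cite{becker}. The reduction for fixed $p$ makes the rounds simulate bin packing with splittable items and two items per bin, a problem introduced and proved hard by Chung et al.~\cite{chung}. In Section 5, we hide the identity of an object in the low-order terms of several numbers, as Woeginger~\cite{woeginger} did for vector packing. We also use alternating cycles as Boolean switches, a familiar device in reductions for directed Hamiltonicity~\cite{plesnik}.

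\section{Minimum Length Covering Problem with Rendezvous (MLCPR)}

Waiting adds nothing to the length, so the robots can take turns. To make this precise, fix the final vertex $z$. A \emph{plan} consists of a subtree $R$ containing $s$ and $z$, and a list of \emph{trips} that cover the edges outside $R$. A trip is a subtree with at most $q$ edges that meets $R$ exactly in its top vertex and has exactly one edge at that vertex. The \emph{cost} of the plan is
\[k\bigl(2|E(R)|-d(s,z)\bigr)+2\sum_{\text{trips }X}|E(X)|.\]

\begin{lemma}\label{lem:plan}
The minimum length of a strategy ending at $z$ equals the minimum cost of a plan. In a plan of minimum cost, every edge lies in at most $\min\{k,n\}$ trips.
\end{lemma}
\begin{proof}
To execute a plan, the robots walk through $R$ together, and each trip is made by one robot while the others wait. Conversely, given a strategy, let $R$ be the union of the paths of its rounds. By~\eqref{eq:round}, the edges outside $R$ that one robot uses in one round split into trips. By~\eqref{eq:round} and~\eqref{eq:team}, the cost of the resulting plan is at most the length of the strategy.

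In an optimal plan, each trip has an edge that lies in no other trip, so there are at most $n$ trips. All the trips through a given edge have the same top edge $e$. If $j>k$ trips contained $e$, we could add $e$ to $R$ and split what is left of these trips at the lower end of $e$. The cost would change by $2k-2j<0$.
\end{proof}

\begin{theorem}
The MLCPR can be solved in $n^{O(\min\{k,\,p^2\})}$ time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:plan} we may assume that $q\le n$. For $u\ne s$, the \emph{branch} of $u$ is the subtree rooted at $u$ together with the edge to its parent. Consider a subtree $Y$ and a cover of its edges by at most $\min\{k,n\}$ subtrees of $Y$, each containing the top vertex of $Y$ and having between $1$ and $q$ edges. We call the multiset of their sizes a \emph{profile} of $Y$.

We compute the profiles from the leaves upwards, discarding multisets that violate these bounds. A single vertex has only the empty profile. A profile of the branch of $u$ arises from a profile of the subtree rooted at $u$ by appending any number of zeros, so that the result is nonempty, and adding one to every entry. Finally, the branches below a vertex are merged one at a time. A profile of the union arises from profiles of the two parts by matching some of their entries and adding the matched ones. Such a merge is described by a multiset of at most $\min\{k,n\}$ pairs from $\{0,\dots,q\}^2$, and there are $n^{O(\min\{k,p^2\})}$ of these.

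Let $C[u]$ be the least contribution of the branch of $u$ to $2k|E(R)|+2\sum_X|E(X)|$, given that the parent of $u$ is in $R$. If $u\in R$, this is $2k$ plus the sum of $C$ over the children of $u$. If $u\notin R$, which is allowed only when $u$ is off the path from $s$ to $z$, it is twice the least sum of a profile of the branch. The optimum for $z$ is the sum of $C$ over the children of $s$, minus $k\,d(s,z)$. We try every $z$.
\end{proof}

\section{Minimum Time Covering Problem with Rendezvous (MTCPR)}

We begin with two lemmas used in all our reductions. A strategy is \emph{closed} if it ends at $s$. The first lemma allows us to work with closed strategies only.

\begin{lemma}\label{lem:closed}
Let $M$ be at least $2p$ and at least the height of $T$, and let $T^+$ be obtained by attaching a path with $M$ edges to $s$. The minimum time of a strategy for $T^+$ is $M$ plus the minimum time of a closed strategy for $T$.
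\end{lemma}
\begin{proof}
After a closed strategy for $T$, the robots can walk together along the new path. Conversely, take a strategy for $T^+$ ending at $z$. Let $\lambda(x)$ be the distance from $x$ to $T$, and map every position on the new path to $s$. In a round from $a$ to $b$, at least $|\lambda(a)-\lambda(b)|$ moves of each robot become waits, so the round can be shortened by this amount.

Now consider a round, from $a$ to $b$, in which the far end of the new path is visited. Since $\lambda(a)\ge M-p\ge p$, no robot leaves the new path. This round can be deleted altogether, which saves at least $2M-\lambda(a)-\lambda(b)$ steps. The total saving is therefore at least $2M-\lambda(z)\ge M$. If $z$ is on the new path, the resulting strategy is closed. Otherwise we have saved at least $2M$ steps, and returning to $s$ takes at most $M$.
\end{proof}

An edge is \emph{forced} if its lower end has a descendant at distance at least $q$. Define
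\[t_0(T):=2\cdot\#\{\text{forced edges}\}+\frac2k\cdot\#\{\text{unforced edges}\}.\]
The \emph{excess} of an edge is the number of times it is traversed, minus $2k$ if it is forced and minus $2$ if it is not.

\begin{lemma}\label{lem:excess}
Every closed strategy of time $t$ has the following properties.
\begin{itemize}
\item[(a)] Every excess is nonnegative, and $k(t-t_0(T))$ is the total excess plus the number of waits.
\item[(b)] The excess of a forced edge is at least the number of its traversals in rounds whose path does not contain it.
\item[(c)] An unforced edge between $s$ and a rendezvous vertex has excess at least $2k-2$.
\item[(d)] In one round, any two robots together use at most $p$ distinct edges.
\end{itemize}
\end{lemma}
\begin{proof}
An edge between $s$ and a rendezvous vertex lies on the paths of at least two rounds, and all $k$ robots traverse it in both. This gives (c). A vertex visited in a round from $a$ to $b$ is within distance $q$ of $a$ or of $b$. Hence every forced edge has a rendezvous vertex below it, and (b) follows. Every edge is traversed at least twice, and $kt$ counts all moves and waits, which gives (a). For (d), the walk of one robot followed by the reversed walk of the other is a closed walk with at most $2p$ moves. In a tree, such a walk uses each of its edges at least twice.
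\end{proof}

Our trees are built from pendant paths, which we call \emph{legs}. A \emph{gadget} consists of a path, its \emph{stem}, from $s$ to a vertex called its \emph{hub}, and of some legs attached to the hub. We do not count $s$ as a vertex of the gadget. Given a strategy, we choose for every leg one round and one robot that visits its leaf in that round, and we say that the robot \emph{serves} the leg in that round. The \emph{load} of a robot in a round is the total length of the legs it serves.

\subsection{Period at most three}

\begin{theorem}
For $p\le3$, the optimum of the MTCPR can be computed in $O(n^2)$ time.
\end{theorem}
\begin{proof}
Fix the final vertex $z$. Let $R$ be the subtree formed by $s$, $z$ and all vertices that have children. A \emph{sweep} is a set of leaves outside $R$ of the following form: a single leaf if $p=1$; at most $k$ leaves with a common parent if $p=2$; at most $k$ leaves with one parent or two adjacent parents if $p=3$. Let $\beta$ be the least number of sweeps covering the leaves outside $R$. We claim that the optimum for $z$ is
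\begin{equation}\label{eq:sweeps}
2|E(R)|-d(s,z)+2\beta .
\end{equation}

Given a strategy, let $R'$ be the union of the paths of its rounds. By~\eqref{eq:round}, a robot uses at most one edge off the path of a round, so $R\subseteq R'$. If a round from $a$ to $b$ visits vertices outside $R'$, then they form a sweep and the round lasts at least $d(a,b)+2$ steps. Each leaf in $R'\setminus R$ is a sweep by itself. Applying~\eqref{eq:team} to $R'$ shows that the time is at least~\eqref{eq:sweeps}.

For $p\le2$ the value of $\beta$ is immediate. For $p=3$, process the vertices from the bottom up. At $v$, pack its uncovered leaves into as many full sweeps as possible. If some remain, put them in one more sweep and fill it, as far as possible, with uncovered leaves of the parent $u$ of $v$. To see that this is optimal, take an optimal family of sweeps for the leaves still uncovered. The sweeps that contain leaves of $v$ contain no other leaves except those of $u$. Repacking them with the leaves of $v$ first, and then moving further leaves of $u$ if there is room, produces our choice without adding a sweep.

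This family has at most one sweep with two parents on each edge of $R$. The robots can therefore walk through $R$ and spend two extra steps per sweep, attaining~\eqref{eq:sweeps}. The computation takes $O(n)$ time for each $z$.
\end{proof}

\subsection{Period at least four}

The next two reductions start from the following problem. It is NP-complete even when $B$ is bounded by a polynomial in $m$~\cite{garey}.

\begin{problem}[3-PARTITION]
Given integers $B$ and $a_1,\dots,a_{3m}$ with $B/4<a_i<B/2$ and $\sum_i a_i=mB$, decide whether the $a_i$ can be divided into $m$ groups of sum $B$. Such groups are necessarily triples.
\end{problem}

\begin{theorem}
For every fixed $p\ge4$, the MTCPR is NP-hard when $k$ is part of the input.
\end{theorem}
\begin{proof}
Let $k:=B$. The tree $T$ has one gadget for each $a_i$, with a stem of length $q-1\ge1$, with $k$ legs of length $q$, and with $k-a_i$ legs of length one. The forced edges are those of the stems, so $t_0(T)=m(12q-2)$. By Lemma~\ref{lem:closed}, it suffices to show that a closed strategy of time $t_0(T)$ exists if and only if there is a 3-partition.

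Given a triple with $a_i+a_j+a_l=B$, the team visits the hubs $i,j,l$ in this order and returns to $s$. At each hub it serves the legs of length $q$ in one round of $2q$ steps. It passes from one hub to the next in a round of $2(q-1)+2$ steps, in which every robot serves one unit leg. The first such round serves $k-a_i$ legs of gadget $i$ and $a_i$ legs of gadget $j$. The second serves the remaining $a_l$ unit legs of gadget $j$ and the $k-a_l$ of gadget $l$. This takes $12q-2$ steps per triple.

Conversely, a closed strategy of time $t_0(T)$ has no waits and no excess. By Lemma~\ref{lem:excess}(b) and (c), no rendezvous takes place inside a leg, and a stem edge is used only in rounds whose path contains it, once by each robot. A leg is entered only when it is served. Hence a round from $a$ to $b$ of $\tau$ steps serves legs only at hubs in $\{a,b\}$, and all the robots have the same load $(\tau-d(a,b))/2$. In particular, the total length served in a round is a multiple of $k$. If a round serves legs of two gadgets, then $d(a,b)=2q-2$. The common load is then one, and the round serves exactly $k$ unit legs.

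Join two gadgets if some round serves legs of both. Consider a connected component with $j$ gadgets, and let $A>0$ be the sum of its numbers $a_i$. Its legs have total length $jkq+jk-A$, so $k$ divides $A$. At least $j-1$ rounds serve $k$ of its unit legs each, so $(j-1)k\le jk-A$. Therefore $A=k=B$, and the components form a 3-partition.
\end{proof}

\subsection{Two robots}

\begin{theorem}
For $k=2$, the MTCPR is NP-hard when $p$ is part of the input.
\end{theorem}
\begin{proof}
Let $K:=3mB$ and $p:=2(2mK+B)$. Attach to $s$ a \emph{small} leg of length $a_i$ for each $i$, and two \emph{big} legs of lengths $(m+j)K$ and $(m+j)K+B$ for each $1\le j\le m$. No edge is forced. Again we show that a closed strategy of time $t_0(T)$ exists if and only if there is a 3-partition.

Given a 3-partition, in round $j$ one robot serves the longer big leg of index $j$, and the other serves the shorter one and the $j$-th triple. There are no waits and no excess.

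Conversely, if there are no waits and no excess, every rendezvous is at $s$, and in each round the two loads are equal and at most $q$. Thus a load contains at most one big leg. It lies in $[(m+j)K,(m+j+1)K)$ if it contains a big leg of index $j$, and it is less than $K$ if it contains none. So the two big legs of index $j$ are served in the same round, and the robot with the shorter one also serves small legs of total length at least $B$. These $m$ sets of small legs are disjoint, so each has length exactly $B$.
\end{proof}

\section{Approximating the MTCPR with three or more robots}

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon>0$ such that, for every fixed $k\ge3$ and with $p$ part of the input, it is NP-hard to approximate the MTCPR within a factor $1+\varepsilon$ on trees of maximum degree three.
\end{theorem}

We reduce from the following problem, which Feige~\cite{feige} proved NP-hard for some constant $\delta_0>0$.

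\begin{problem}[GAP-3SAT-5]
Let $\varphi$ be a CNF formula in which every clause has three distinct variables and every variable occurs in exactly five clauses. Distinguish the case in which $\varphi$ is satisfiable (a yes-instance) from the case in which every assignment violates at least a fraction $\delta_0$ of the clauses (a no-instance).
\end{problem}

\subsection{From formulas to digraphs}

A vertex of a digraph is a \emph{tail} if some arc leaves it, and a \emph{head} if some arc enters it. It may be both. A \emph{linear forest} is a set of arcs that form vertex-disjoint directed paths.

\begin{lemma}\label{lem:digraph}
There is a constant $\delta>0$ for which the following holds. From $\varphi$ we can construct in polynomial time a digraph $D$ with $N$ tails, $N$ heads and $5N/4$ vertices, where $N$ is $36$ times the number of clauses, and vectors $x(v),y(w)\in\{-10N,\dots,10N\}^3$ for all tails $v$ and heads $w$, such that:
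\begin{itemize}
\item[(a)] the vertices are divided into classes $0,1,2$, read modulo $3$; every arc goes from some class $c$ to class $c+1$; and there are as many tails of class $c$ as heads of class $c+1$;
\item[(b)] if $(v,w)$ is an arc, then $x(v)\le y(w)$ in every coordinate; if it is not, then some two coordinates of $x(v)-y(w)$ have a positive sum;
\item[(c)] for a yes-instance, $D$ has a linear forest with $N$ arcs; for a no-instance, every linear forest has at most $(1-\delta)N$ arcs.
\end{itemize}
\end{lemma}
\begin{proof}
Replace the five occurrences of each variable by new variables $u_0,\dots,u_4$, and add the clauses $\neg u_i\vee u_{i+1}$, with indices modulo $5$. The new formula $\varphi'$ has, say, $\nu$ variables, each occurring three times. It is satisfiable if $\varphi$ is, and an assignment violating $j$ of its clauses yields one violating at most $5j$ clauses of $\varphi$.

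A \emph{ring} is the following digraph. Its tails are the six permutations $x$ of $(0,1,3)$. Its heads are the three permutations $y$ of $(1,1,3)$ and the three permutations $y$ of $(0,3,3)$. There is an arc from $x$ to $y$ if $x\le y$. For a head of the first sort, this means that $x$ and $y$ have their $3$ in the same position. For a head of the second sort, it means that they have their $0$ in the same position. Thus the ring is a cycle of $12$ arcs with alternating directions, which we number $0,\dots,11$ in cyclic order.

The ring satisfies (b). Indeed, suppose that there is no arc from $x$ to $y$. If $y$ is of the first sort, then $x$ has sum at least $3$ in the two positions where $y$ has a $1$. If $y$ is of the second sort, then the two nonzero positions of $x$ have sum $4$ in $x$ and sum $3$ in $y$.

Take one ring for each variable of $\varphi'$. Represent its $i$-th occurrence, for $i=0,1,2$, by arc $4i$ if it is positive and by arc $4i+1$ if it is negative. For each clause, order the arcs of its literals cyclically. Join the head of each to the tail of the next by two \emph{connector} arcs through a new vertex. This gives one directed cycle per clause. There is no other directed cycle, because any two literal arcs of a ring are separated by at least two other arcs. The resulting digraph $D$ has $15\nu$ vertices, $N=12\nu$ tails and $N$ heads, and $\varphi$ has $\nu/3$ clauses. Putting the ring tails in class $0$, the ring heads in class $1$ and the new vertices in class $2$ gives (a).

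Call each ring and each connector arc a \emph{block}, and number the blocks $1,\dots,7\nu$. The arcs leaving a vertex all lie in one block, which defines its vector $x$. Likewise, the block of the entering arcs defines $y$. In a ring we start from the vectors above, and in a connector arc from $x=y=(0,0,0)$. We then add $(10j,-10j,0)$ to all vectors of block $j$. If $x(v)$ and $y(w)$ come from different blocks, then $\Delta=x(v)-y(w)$ satisfies $\Delta_1+\Delta_3\ge4$ or $\Delta_2+\Delta_3\ge4$. This proves (b).

Given a satisfying assignment, choose all connector arcs, the odd arcs of the rings of true variables, and the even arcs of the other rings. These $N$ arcs have distinct tails and distinct heads. A literal arc is chosen exactly when its literal is false, so no clause cycle is complete, and we have a linear forest.

Conversely, consider a linear forest with $N-j$ arcs. It has at most six arcs in a ring, with equality only if they are all odd or all even. Hence at most $j$ blocks are \emph{deficient}, meaning rings with fewer than six chosen arcs or connector arcs that are not chosen. Read truth values from the other rings as above, and set the remaining variables arbitrarily. A clause whose cycle has no arc in a deficient block is satisfied, as otherwise its whole cycle would be chosen. So at most $3j$ clauses of $\varphi'$ are violated, and some assignment violates at most $15j$ of the $N/36$ clauses of $\varphi$. This proves (c) with $\delta=\delta_0/540$.
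\end{proof}

\subsection{From digraphs to trees}

Set
\[\sigma:=2N+12k,\qquad F:=20N\sigma,\qquad \eta:=NF,\qquad H:=2^{21}\eta,\qquad p:=18H+\sigma .\]
Give each index $r\in\{1,\dots,k\}$ a \emph{kind} in $\{1,2,3,4\}$, using each of the kinds $1,2,3$ exactly $\lfloor k/3\rfloor$ times. Since $k\ge3$,
\begin{equation}\label{eq:kinds}
\text{kinds $1,2,3$ occur at least $k/5$ times each, and no kind occurs more than $2k/5$ times.}
\end{equation}
A \emph{type} is a pair $(c,i)$ of a class $c\in\{0,1,2\}$ and a kind $i$. Let $\theta(c,i):=2^{4c+i+3}\eta$. These twelve numbers are distinct multiples of $16\eta$, and the largest is $2^{15}\eta$. Extend the vectors of Lemma~\ref{lem:digraph} by $x_4=y_4=0$.

The tree $T$ has one gadget for each vertex $v$ of $D$. If $v$ has class $c$, its gadget has a stem of length $H$ and the following legs for each index $r$, where $i$ is the kind of $r$:
\begin{itemize}
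\item an \emph{anchor}, of length $9H$;
\item if $v$ is a tail, a \emph{long leg} of type $(c,i)$ and length $5H+\theta(c,i)+2\sigma x_i(v)$;
\item if $v$ is a head, a \emph{short leg} of type $(c-1,i)$ and length $3H-\theta(c-1,i)-2\sigma y_i(v)$.
\end{itemize}
The terms containing $x$ or $y$ have absolute value at most $F\le\eta$. The anchors force the team to enter every gadget. The terms $\theta$ will force it to combine the long legs of one gadget with the short legs of the next. The last terms decide whether such a combination fits in one round.

The forced edges are the top $H-\sigma/2$ edges of each stem. By Lemma~\ref{lem:digraph}(a), the terms $\theta$ cancel in the total length of the legs. Therefore
\begin{equation}\label{eq:base}
t_0(T)\ge \tfrac54N(2H-\sigma+18H)+N(16H-4F)\ge 41HN-5\eta .
\end{equation}

To reduce the degree, replace $s$ by a path with one vertex per stem, and take an end of this path as the new root. Likewise, replace each hub by a path with one vertex per leg. The stem is attached to an end of this path, which we still call the hub. The resulting tree $T'$ has maximum degree three, and its root has degree two. Contracting the new edges turns a closed strategy for $T'$ into one for $T$ with the same time.

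\begin{lemma}\label{lem:yes}
If $D$ has a linear forest with $N$ arcs, then $T'$ has a closed strategy of time at most $41HN+\eta$.
\end{lemma}
\begin{proof}
The forest divides the vertices of $D$ into $N/4$ directed paths. For each of them, the team walks from the root to the first hub, visits the hubs in order, and walks back from the last one. At each hub it serves the anchors in one round of at most $18H+6k\le p$ steps.

For an arc $(v,w)$, the team goes from hub $v$ to hub $w$ in one round, in which robot $r$ serves the $r$-th long leg of $v$ and the $r$-th short leg of $w$. These two legs have the same type, and $x(v)\le y(w)$, so their lengths add up to at most $8H$. The robot needs at most $2H+16H+5N/4+12k\le p$ steps.

Every tail and every head is used by the forest, so all legs are served. The time is at most
\[\tfrac94Np+\tfrac14N\bigl(2H+\tfrac52N\bigr)\le41HN+\eta .\qedhere\]
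\end{proof}

\subsection{From strategies to linear forests}

Fix a closed strategy for $T$ of time $t$, and let $W:=k(t-t_0(T))$. The walk of one robot in one round is a \emph{sortie}. Without changing $t$, we may assume that each sortie from $a$ to $b$ is a shortest walk through the leaves it serves, followed by waits. It then uses exactly the edges of the subtree spanned by $a$, $b$ and these leaves. It traverses the edges on the path of the round once, and the others twice. All legs are longer than $2H$ and $p<19H$, so a sortie serves at most five legs.

A gadget is \emph{bad} if the total excess of its edges is more than $k\eta$. A sortie is \emph{bad} if
\begin{itemize}
\item[(i)] it contains more than $\eta$ waits, or
\item[(ii)] it uses more than $\eta$ forced edges off the path of its round, or
\item[(iii)] it serves a leg of a bad gadget.
\end{itemize}
A round is \emph{bad} if at least $k/5$ of its sorties are bad. Gadgets, sorties and rounds that are not bad are \emph{good}.

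\begin{lemma}\label{lem:loads}
In a round from $a$ to $b$, the good sorties serve only legs of gadgets that contain $a$ or $b$, and their loads differ by less than $6\eta$.
\end{lemma}
\begin{proof}
A sortie that serves a leg of any other gadget uses its whole stem off the path of the round, and so it is bad by (ii).

By Lemma~\ref{lem:excess}(c), a rendezvous vertex in a leg of a good gadget is within distance $k\eta/(2k-2)\le\eta$ of the hub. Consider a good sortie with load $\ell$ that uses $o$ edges off the path of the round. The path enters a leg only if $a$ or $b$ lies in it. Hence it contains at most $2\eta$ edges of the legs served by the sortie, and $o\ge\ell-2\eta$.

The edges counted by $o$ that are not in these legs are of three sorts. There are at most $\eta$ forced edges. There are at most $\sigma\le\eta$ unforced stem edges, as at most two gadgets are entered. Edges of a leg that the sortie does not serve occur only if $a$ and $b$ both lie in that leg and the sortie serves another leg of the same gadget. That gadget is then good, so there are at most $\eta$ such edges. Thus $o\le\ell+3\eta$.

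Finally, if the round lasts $\tau$ steps, then $\tau-\eta\le d(a,b)+2o\le\tau$. So the values of $o$ for two good sorties differ by at most $\eta/2$, and their loads by at most $5\eta+\eta/2$.
\end{proof}

\begin{lemma}\label{lem:arc}
Suppose that a good sortie of a good round serves a long leg of $v$. Then there is an arc $(v,w)$ of $D$ such that every good sortie of this round serves exactly two legs, a long leg of $v$ and a short leg of $w$.
\end{lemma}
\begin{proof}
There are more than $4k/5$ good sorties in the round, hence at least three. Give anchors, long legs and short legs the \emph{weights} $9$, $5$ and $3$. The length of a leg is within $H/32$ of $H$ times its weight, so a load is within $H/6$ of $H$ times its total weight. By Lemma~\ref{lem:loads}, all the good sorties have the same total weight. By Lemma~\ref{lem:excess}(d), two loads add up to at most $p<19H$, so this weight is at most $9$. One of the sorties serves a long leg, so the weight is $5$ or $8$. Hence either every good sortie serves a single long leg, or every good sortie serves one long and one short leg.

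These long legs come from at most two gadgets. By~\eqref{eq:kinds}, two gadgets contain at most $4k/5$ long legs of any one type. Therefore \emph{the long legs served by the good sorties are not all of the same type}. Long legs of different types differ in length by at least $16\eta-2F>6\eta$, which rules out weight $5$.

The load of a good sortie is thus within $2F$ of $8H+\theta-\theta'$, where $\theta$ and $\theta'$ belong to the types of its long and its short leg. The difference $\theta-\theta'$ is a multiple of $16\eta>6\eta+4F$, so it is the same for all good sorties. A nonzero difference of two powers of two determines both of them, and this would make all the long legs of the same type. Hence $\theta=\theta'$, and the two legs of every good sortie have the same type.

Let $c$ be the class of $v$. The given sortie serves a short leg of a gadget $w$ of class $c+1$, so $v$ and $w$ are the two gadgets containing the ends of the round. A long leg of $w$ could only be paired with a short leg of a gadget of class $c+2$. So every good sortie takes its long leg from $v$, and hence its short leg from $w$.

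The good sorties miss fewer than $k/5$ long legs of $v$. By~\eqref{eq:kinds}, each of the types $(c,1),(c,2),(c,3)$ is served by a good sortie. Let $\Delta:=x(v)-y(w)$, and take good sorties serving the types $(c,i)$ and $(c,j)$, with $1\le i<j\le3$. Together they use both stems and four legs, so Lemma~\ref{lem:excess}(d) gives
\[2H+16H+2\sigma(\Delta_i+\Delta_j)\le 18H+\sigma .\]
As $\Delta$ is integral, $\Delta_i+\Delta_j\le0$ for all three pairs. By Lemma~\ref{lem:digraph}(b), $(v,w)$ is an arc.
\end{proof}

\begin{lemma}\label{lem:no}
The digraph $D$ has a linear forest with at least $N-100(t-t_0(T))/\eta$ arcs.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:excess}(a) and (b), at most $W/\eta$ sorties satisfy (i) or (ii). There are at most $W/(k\eta)$ bad gadgets, each with at most $3k$ legs. So at most $4W/\eta$ sorties are bad. Consequently, at most $20W/\eta$ sorties are bad or belong to a bad round, and they serve at most $100W/\eta$ legs. Each tail has $k$ long legs, so Lemma~\ref{lem:arc} applies to all but at most $100W/(k\eta)$ tails. For each tail $v$ to which it applies, select the arc $(v,w)$ and the round that it provides.

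Different tails have different rounds. They also have different heads, because the round of $(v,w)$ serves more than half of the short legs of $w$. It remains to show that the selected arcs contain no directed cycle.

The round of $(v,w)$ has one end in each of the two gadgets, so its path passes through $s$. Its good sorties use both stems entirely. Since they do not satisfy (ii), the path contains at least the top $H-\sigma/2-\eta\ge H/2$ edges of both stems. Suppose that there is a cycle. Take the earliest of its rounds, and let $u$ be the gadget in which this round starts. Each of the top $H/2$ edges of the stem of $u$ lies on the paths of three rounds: this round, an earlier round that brought the team down from $s$, and the later round of the other arc of the cycle at $u$. Each such edge is traversed at least $3k$ times, so $u$ has excess at least $kH/2>k\eta$. But a good sortie serves a leg of $u$, a contradiction.
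\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Attach a path with $M:=2p$ edges to the root of $T'$. The resulting tree has maximum degree three and size polynomial in $N$ and $k$. The height of $T'$ is less than $M$, so Lemma~\ref{lem:closed} applies.

For a yes-instance, Lemmas~\ref{lem:digraph}(c) and~\ref{lem:yes} show that the optimum is at most
\[M+41HN+\eta.\]
For a no-instance, Lemmas~\ref{lem:digraph}(c) and~\ref{lem:no} show that every closed strategy for $T$, and hence for $T'$, has time at least $t_0(T)+\delta N\eta/100$. By~\eqref{eq:base}, the optimum is at least
\[M+41HN+\Bigl(\frac{\delta N}{100}-5\Bigr)\eta .\]
Since $H=2^{21}\eta$ and $M<38H$, the ratio of these two bounds tends to $1+\delta/(4100\cdot2^{21})$ as $N$ grows, uniformly in $k$. Formulas of bounded size can be decided directly, so any $\varepsilon<\delta/(4100\cdot2^{21})$ has the required property.
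\end{proof}

\section{Conclusions}

With periodic rendezvous, the two objectives of~\cite{aldana} behave very differently once a parameter is fixed. From a common start, the cover length can be minimized in polynomial time for any fixed team size or period. Minimizing the cover time remains NP-hard for every fixed $k\ge2$ and for every fixed $p\ge4$. For $k\ge3$ it has no PTAS unless P${}={}$NP.

The main question left open is whether the MTCPR has a PTAS for two robots. In that case Lemma~\ref{lem:excess}(d) gives only one inequality per round, and our construction does not apply. We have also not settled whether there is a PTAS for each fixed $p\ge4$, or the exact complexity when $k$ and $p$ are both fixed. Finally, our constant $\varepsilon$ is very small, and it would be interesting to know the best approximation ratio for three robots.

\end{document}
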